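# Optimal Transmission of Sparse Correlated Bernoulli Sources over Multiple-Access Channels Using Convolutional LDGM Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in the sparse limit, the joint source-channel coding (JSCC) limit for correlated Bernoulli sources on a multiple-access channel (MAC). There are $K$ encoders, and each nonzero pattern $\tau$ of their source bits has probability $\theta a_\tau$, with every $a_\tau>0$ fixed. The channel is the Gaussian MAC, or any finite MAC on which each encoder can influence the output. We prove that the system capacity is $(r^*+o(1))/(\theta\ln(1/\theta))$ source digits per channel use as $\theta\to0$, and we characterize $r^*$. It can be computed to any accuracy for finite channels, is the value of an explicit convex program for the Gaussian MAC, and has a closed form for two Gaussian users. One time-invariant convolutional low density generator matrix (LDGM) code, shared by all encoders and followed by symbol mappers, approaches this limit. Its one-pass sliding-window decoder has error rate $o(\theta)$ and takes $O(\ln(1/\theta))$ operations per source digit. In examples on the Gaussian and binary adder channels, the limit strictly exceeds what separation and the Cover–El Gamal–Salehi scheme on short blocks can achieve.

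## I. Introduction

With one source and one channel, separate source and channel coding loses nothing in rate. With correlated sources on a MAC it can lose, because correlated sources allow correlated channel inputs. Cover, El Gamal and Salehi (CES) [1] gave sufficient conditions that exploit this, and Dueck [2] showed that they are not necessary. Later work gave better sufficient conditions [3] and necessary conditions based on maximal correlation or common information [4]–[6]. Exact answers are known in special settings, such as sources made of independent common and private messages [7], or settings in which separation is optimal [8]. For general sources only a multi-letter description is available [1].

Wang, Zhu and Ma [9] proposed to apply a single linear code directly to a Bernoulli source. They proved that Bernoulli generator matrix codes reach the system capacity of binary-input symmetric channels under exhaustive decoding. For sparse sources they reported simulations of convolutional LDGM codes with sliding-window decoding. This raises the question of how far the principle of one sparse linear code goes. Is it optimal with an efficient decoder, and does it remain optimal where joint coding really gains rate? Our starting point is Lemma 2 of [9]: the parity bits of a low-weight input are biased. For a sparse source the bias survives in checks involving many digits. Encoders that share a sparse generator matrix therefore produce parity bits that stay correlated under heavy compression.

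In this paper we show that, in the sparse limit, this mechanism captures all the cooperation that any code can extract. The sources have a fixed number of components, every nonzero pattern has probability of the same order, and the channels are those described in the abstract. We prove the following.

- The system capacity is determined to leading order (Theorem 1).
- A convolutional LDGM code with symbol mappers approaches it under one-pass sliding-window decoding (Theorem 2).
- The limit is computable for finite channels (Theorem 3) and explicit for the Gaussian MAC (Theorem 4 and Corollary 1).
- Separation and short-block CES coding can be strictly suboptimal. For symmetric sources on the $K$-user Gaussian MAC at high power, the power gain over them is $1+(K-1)\varrho$, where $\varrho$ is the limiting correlation coefficient of two sources (Proposition 1 and Example 2).

Several ingredients have precedents. LDGM codes were used to preserve source correlation on a MAC, with numerical evaluation, in [10]. Dense linear codes for this problem were analyzed in [11]. Threshold saturation for coupled LDGM codes on one symmetric channel is proved in [12]. The use of coupling, a likelihood score and an expansion argument follows work on group testing [13], [14], which covers one encoder with disjunctive tests. Staggering several decoding fronts resembles generalized time sharing [15]. Theorem 3 is related in spirit to the decidability of non-interactive simulation [16], [17], although its proof is different. To our knowledge, the matching bounds and their evaluation are new.

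Section II gives the model, the coding theorem and its converse. Section III constructs and analyzes the codes. Section IV evaluates the limit, and Section V concludes.

Logarithms are natural, $h$ is the binary entropy function, $\mathsf C(v)=\frac12\ln(1+v)$, and $\Lambda=\ln(1/\theta)$. Unless stated otherwise, asymptotic notation refers to $\theta\to0$.

## II. System Model and Problem Statement

### A. Sparse Bernoulli Sources and Multiple-Access Channels

Fix $K\ge1$. Let $\mathcal T=\mathbb F_2^K\setminus\{0\}$ and $T=2^K-1$. The source digits are i.i.d. vectors $U\in\mathbb F_2^K$ with
$$\Pr\{U=\tau\}=\theta a_\tau,\qquad \tau\in\mathcal T,$$
where all $a_\tau>0$ are fixed. We call $\tau$ the *type* of the digit. Encoder $i$ sees only the $i$-th bit of each digit, so it does not know which of its ones are shared. Write
$$a(A)=\sum_{\tau\in A}a_\tau,\qquad \alpha_i=\sum_{\tau:\tau_i=1}a_\tau,\qquad a_{\min}=\min_\tau a_\tau .$$
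Then $H(U)=(1+o(1))a(\mathcal T)\theta\Lambda$.

The channel is memoryless and of one of two kinds.

- A *finite MAC* $W(y|x_1,\dots,x_K)$. For each $i$ we assume that two input vectors differing only in coordinate $i$ have different output laws.
- The *Gaussian MAC*, whose output is $\sum_iX_i$ plus standard normal noise. The power of encoder $i$, averaged over time and over the source, is at most $P_i>0$.

A code that sends $n$ digits in $n'$ channel uses has rate $n/n'$. Its frame-error rate (FER) is the probability that some digit is decoded wrongly. Its BER is the expected fraction of wrongly decoded digits. The all-zero estimate has BER $a(\mathcal T)\theta$, so the meaningful target is $o(\theta)$. The *system capacity* $R^*(\theta)$ is the supremum of rates at which the FER can tend to zero as $n\to\infty$ with $\theta$ fixed.

### B. A General Coding Theorem

Let $\mu_s$ be the law on $\mathbb F_2^N$ with i.i.d. Bernoulli$((1-e^{-2s})/2)$ coordinates. It is the law at time $s$ of the walk that starts at zero and flips each coordinate at rate one. Thus $\mu_s*\mu_{s'}=\mu_{s+s'}$.

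A *mapper* consists of an integer $N$, a number $\lambda>0$, a finite random variable $Q$, and functions $f_1,\dots,f_K$. It defines a single use of the channel:
$$Z_\tau\sim\mu_{\lambda a_\tau},\qquad B_i=\sum_{\tau:\tau_i=1}Z_\tau\in\mathbb F_2^N,\qquad X_i=f_i(Q,B_i).$$
Here $Q$ and the $Z_\tau$ are independent. On the Gaussian MAC we require $\mathbf E X_i^2\le P_i$. Define
$$F(A)=I(Z_A;Y\mid Z_{A^c},Q),\qquad r^*=\sup_{\text{mappers}}\ \min_{\emptyset\ne A\subseteq\mathcal T}\frac{F(A)}{a(A)}. \tag{1}$$

**Theorem 1:** For the sources and channels of Section II-A,
$$\lim_{\theta\to0}\theta\Lambda R^*(\theta)=r^*.$$
Moreover, every family of codes with BER $o(\theta)$ has rate at most $(r^*+o(1))/(\theta\Lambda)$.

*Proof of the converse:* For $\xi\in\mathcal T$, consider the equations
$$\sum_{\tau:\langle\xi,\tau\rangle=1}s_\tau=-\tfrac12\ln\Big(1-2\theta\sum_{\tau:\langle\xi,\tau\rangle=1}a_\tau\Big).$$
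Their real coefficient matrix has square $2^{K-2}(\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})$, so it is invertible. Hence $s_\tau=\theta a_\tau+O(\theta^2)$, which is positive for small $\theta$. Put $\lambda=\min_\tau s_\tau/a_\tau=\theta(1+O(\theta))$. Comparing Fourier transforms shows that the source can be realized as
$$U=\sum_\tau\tau\,(Z_\tau+D_\tau),$$
with independent bits $Z_\tau\sim\mu_{\lambda a_\tau}$ and $D_\tau\sim\mu_{s_\tau-\lambda a_\tau}$.

The pair $(U,D)$ determines $\sum_\tau\tau Z_\tau$. This sum identifies $Z$ unless at least two of the $Z_\tau$ equal one. Fano's inequality gives $H(Z|U,D)=O(\theta^2\Lambda)$.

Take any code of length $n$. It defines a mapper with $N=n$, in which $Q$ consists of $D^n$ and a uniform time index. Choose $A$ with $F(A)\le r^*a(A)$. Memorylessness and Fano's inequality give
$$\begin{aligned}
n\sum_{\tau\in A}H(Z_\tau)&\le I(Z_A^n;Y^{n'}\mid Z_{A^c}^n,D^n)+H(U^n|Y^{n'})+nH(Z|U,D)\\
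&\le n'r^*a(A)+n\big[h(\mathrm{BER})+\mathrm{BER}\ln T+O(\theta^2\Lambda)\big].
\end{aligned}$$
The left side is $(1+o(1))na(A)\theta\Lambda$. The bracket is $o(\theta\Lambda)$ when the BER is $o(\theta)$. This proves both upper bounds. $\square$

Achievability is proved in Section III-C.

*Remarks:*

- The $T$ types act as independent virtual users, although no encoder can tell the types apart.
- Formula (1) involves one channel use but places no bound on $N$. Section IV removes this defect.

## III. Coding Theorem for Convolutional LDGM Codes

Fix $0<r<r_0<r_1<r_2<r^*$ and a mapper with $F(A)>r_2a(A)$ for all nonempty $A$. We make two changes, small enough to preserve these inequalities.

First, give $Q$ new *pilot* values $q_1,\dots,q_K$ of small positive probability. When $Q=q_i$, encoder $i$ sends one of two letters according to the first bit of $B_i$, and the other encoders send fixed letters. These are chosen so that the two output laws $W_i^0$ and $W_i^1$ differ. On the Gaussian MAC we use $\pm\sqrt{P_i}/2$ and $0$, which makes the power constraints strict.

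Second, on the Gaussian MAC, quantize the output finely, keeping its sign. From now on the output alphabet is finite.

### A. Residual Mutual Information

For $\zeta\in[0,1]^{\mathcal T}$, split $Z_\tau=D_\tau+\tilde Z_\tau$ into an independent *decoded part* $D_\tau\sim\mu_{\lambda a_\tau(1-\zeta_\tau)}$ and *residual part* $\tilde Z_\tau\sim\mu_{\lambda a_\tau\zeta_\tau}$. Define
$$p_\zeta(y|q,d)=\Pr\{Y=y\mid Q=q,D=d\},\qquad \Phi(\zeta)=H(Y|Q,D)-H(Y|Q,Z).$$
Then $\Phi$ is continuous, $\Phi(0)=0$, and $\Phi(1_A)=F(A)$.

Let $\mathbf e$ range over the unit vectors of $\mathbb F_2^N$. Write $d+\mathbf e_\tau$ for the array $d$ with $\mathbf e$ added to $d_\tau$. If $\zeta_\tau>0$, then $\tilde Z_\tau$ has full support, so the support of $p_\zeta(\cdot|q,d)$ does not depend on $d_\tau$. We may therefore define the finite quantity
$$J_\tau(\zeta)=\lambda\sum_{\mathbf e}\mathbf E\,D_{\rm KL}\big(p_\zeta(\cdot|Q,D+\mathbf e_\tau)\,\big\|\,p_\zeta(\cdot|Q,D)\big).$$

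**Lemma 1:** If $\zeta_\tau>0$, then $\partial\Phi/\partial\zeta_\tau=a_\tau J_\tau(\zeta)$. Also $J_\tau(\zeta')\le J_\tau(\zeta)$ whenever $\zeta'\ge\zeta$ coordinatewise.

*Proof:* Abbreviate $p=p_\zeta(\cdot|Q,D)$ and $p'=p_\zeta(\cdot|Q,D+\mathbf e_\tau)$. Increasing $\zeta_\tau$ changes $p$ at rate $\lambda a_\tau\sum_{\mathbf e}(p'-p)$. It also runs the walk $D_\tau$ backward. Hence
$$\frac{\partial\Phi}{\partial\zeta_\tau}=\lambda a_\tau\sum_{\mathbf e}\mathbf E\Big[-\sum_y(p'-p)\ln p-H(p')+H(p)\Big],$$
and the bracket equals $D_{\rm KL}(p'\|p)$. For the second claim, $p_{\zeta'}$ is an average of shifts of $p_\zeta$ over the part that is decoded under $\zeta$ but not under $\zeta'$. Apply joint convexity of divergence. $\square$

Let $\omega$ be the modulus of continuity of $\Phi$ in the maximum norm. Choose the memory $\nu$ so that $w=\nu+1$ satisfies
$$T\omega(1/w)\le(r_2-r_1)a_{\min}.$$

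The decoder keeps a *front* $t_\tau\in\mathbb Z$ for each type. This is the first block in which that type has not yet been decoded. Among the $w$ blocks $s-\nu,\dots,s$, the fraction not decoded for type $\tau$ is
$$\zeta_\tau(s)=\min\{1,\max\{0,(s-t_\tau+1)/w\}\}.$$
Set $\bar J_\tau=w^{-1}\sum_{l=0}^{\nu}J_\tau(\zeta(t_\tau+l))$. The next lemma shows that some front near the rear can always advance.

**Lemma 2:** For any position of the fronts, some type $\tau$ satisfies
$$t_\tau\le\min_\sigma t_\sigma+(T-1)\nu\qquad\text{and}\qquad\bar J_\tau\ge r_1 .$$

*Proof:* Sort the fronts in increasing order. Let $A$ be the maximal initial run in which consecutive fronts differ by at most $\nu$. Every type in $A$ satisfies the first condition.

As $s$ runs from $\min_At_\tau-1$ to $\max_At_\tau+\nu$, the point $\zeta(s)$ moves from $0$ to $1_A$. Split each transition $s\to s+1$ into moves of one coordinate, each of length $1/w$. The first move of coordinate $\tau$ increases $\Phi$ by at most $\omega(1/w)$. Its later moves occur at $s=t_\tau+l$ for $0\le l<\nu$, at points that dominate $\zeta(s)$. By Lemma 1, such a move increases $\Phi$ by at most $a_\tau J_\tau(\zeta(t_\tau+l))/w$. Therefore
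$$r_2a(A)\le F(A)\le T\omega(1/w)+\sum_{\tau\in A}a_\tau\bar J_\tau .$$
It follows that $\sum_Aa_\tau\bar J_\tau\ge r_1a(A)$. $\square$

### B. Encoding and Sliding-Window Decoding

Choose $L$ with $Lr_0/(L+\nu)>r$. For a block length $k\ge\theta^{-3}$, put
$$m=\lceil k\theta\Lambda/r_0\rceil,\qquad \rho=\frac{\lambda}{wk\theta}.$$

*Code ensemble:* Draw $k\times mN$ matrices $\mathbf S_0,\dots,\mathbf S_\nu$ with i.i.d. Bernoulli$(\rho)$ entries. Divide their columns into $m$ groups of $N$. Draw independent copies $Q_1,\dots,Q_m$ of $Q$.

A frame has $L$ source blocks of $k$ digits. It is padded on each side by $\nu$ blocks that are drawn from the source law and known to everyone. For $1\le s\le L+\nu$, encoder $i$ computes
$$\sum_{l=0}^{\nu}\boldsymbol u_i^{(s-l)}\mathbf S_l\in\mathbb F_2^{mN}.$$
It applies $f_i(Q_c,\cdot)$ to the $c$-th group and sends the result. Call the channel output $Y_c^{(s)}$. All encoders use the same matrices at all times.

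A *one of row $j$* is a triple $(l,c,\mathbf e)$ such that $\mathbf S_l$ has a one in row $j$, group $c$, coordinate $\mathbf e$. A row has $O(\Lambda)$ ones on average. It is *regular* if its ones, over all $l$, lie in distinct groups.

Given the fronts, let $D_c^{(s)}$ be the array whose $\sigma$-component is the sum of the group-$c$ parts of row $j$ of $\mathbf S_{s-t}$, over all digits $(t,j)$ of type $\sigma$ with $s-\nu\le t\le s$ and $t<t_\sigma$. Let $\hat D_c^{(s)}$ be the same array computed from the decoder's decisions and the padding. Define $\epsilon>0$ by $r_1/r_0=1+4\epsilon$.

**Algorithm 1 (Sliding-window decoding)**

- **Initialization:** Set all fronts to 1.
- **Guessing:** When block $t$ is first processed, guess each bit $i$ of each digit $(t,j)$ as follows. Collect $Y_c^{(t)}$ over the ones $(0,c,\mathbf e)$ of row $j$ for which $Q_c=q_i$ and $\mathbf e$ is the first unit vector. With $\pi_i=(1-e^{-2\lambda\alpha_i})/2$, guess the $u\in\mathbb F_2$ for which $(1-\pi_i)W_i^u+\pi_iW_i^{u+1}$ is closest to their empirical law. Ties and empty samples give $u=0$.
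- **Iteration:** While some front is at most $L$, choose $\tau$ by Lemma 2 using a fixed rule, and put $t=t_\tau$. If $t\le L$, perform *step* $(\tau,t)$:
  - For each row $j$, compute the score
  $$\Xi_j=\sum_{\text{ones }(l,c,\mathbf e)\text{ of row }j}\ln\frac{p_{\zeta(t+l)}\big(Y_c^{(t+l)}\mid Q_c,\hat D_c^{(t+l)}+\mathbf e_\tau\big)}{p_{\zeta(t+l)}\big(Y_c^{(t+l)}\mid Q_c,\hat D_c^{(t+l)}\big)},$$
  reading $0/0$ as 1.
  - Digit $(t,j)$ *passes* if its guess is $\tau$ and $\Xi_j>(1+2\epsilon)\Lambda$.
  - Declare the passing digits to be of type $\tau$, unless there are more than $2a_\tau k\theta$ of them, in which case declare none.

  Then increase $t_\tau$ by one, whether or not $t\le L$.
- **Output:** Digits that are never declared are decoded as zero.

The order of the steps is deterministic. By Lemma 2 the fronts stay within $(T-1)\nu+1$ of each other, so the algorithm terminates. Block $t$ is finished using outputs up to time $t+T\nu$.

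The vector $\zeta$ takes finitely many values, and each numerator above vanishes exactly when its denominator does. Hence every term of a score is bounded in absolute value by a constant $b>0$ that is independent of $\theta$.

### C. Error Analysis and Coding Theorem

Let $\Xi_j^\circ$ be the genie-aided score, computed with $D$ in place of $\hat D$. In step $(\tau,t)$, call a digit $(t,j)$ with value $u$ *bad* if at least one of the following holds:

1. Row $j$ is not regular.
2. $u\ne0$ and the guess differs from $u$.
3. $u=\tau$ and $\Xi_j^\circ\le(1+3\epsilon)\Lambda$.
4. $u=0$ and $\Xi_j^\circ\ge(1+\epsilon)\Lambda$.

Call a padded frame *typical* if, in every block, the number of digits of each type $\sigma$ is within $(k\theta)^{2/3}$ of $a_\sigma k\theta$. This has probability $1-o(1)$.

**Lemma 3:** Given any typical frame, the expected number of bad digits in each step is $o(k\theta)$.

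*Proof:* A row is irregular with probability at most $m(wN\rho)^2=O(\Lambda/(k\theta))=o(\theta)$.

Now condition on a regular row $j$. Different groups involve independent matrix entries, copies of $Q$, and noise. The observations attached to the ones of row $j$ are therefore independent.

Consider one such observation, at time $t+l$ and group $c$. At a fixed time, distinct digits use distinct matrix entries. Digits of type $\sigma$ in $g$ blocks, outside row $j$, contribute to each of the $N$ bits a sum of $(1+o(1))ga_\sigma k\theta$ independent Bernoulli$(\rho)$ variables. The law of this contribution tends to $\mu_{\lambda a_\sigma g/w}$. By regularity, row $j$ contributes only through the digit $(t,j)$ itself.

Thus $(Q_c,D_c^{(t+l)})$ converges in law to the pair $(Q,D)$ of Section III-A with $\zeta=\zeta(t+l)$. The limiting conditional output law is $p_\zeta(\cdot|Q,D)$ if $u=0$, and $p_\zeta(\cdot|Q,D+\mathbf e_\tau)$ if $u=\tau$.

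In the same way, the samples used to guess bit $i$ have limiting law $(1-\pi_i)W_i^{u_i}+\pi_iW_i^{u_i+1}$. The two candidate laws differ because $\pi_i<1/2$. The number of samples is binomial with mean $\Theta(\Lambda)$. So a guess is wrong with probability $o(1)$.

Let $\varphi_{l,\mathbf e}(z)$ be the moment generating function of one term of $\Xi_j^\circ$. Averaging over row $j$, group by group, gives
$$\mathbf E\big[e^{z\Xi_j^\circ};\ \text{row }j\text{ regular}\big]\le\exp\Big\{m\rho\sum_{l,\mathbf e}\big(\varphi_{l,\mathbf e}(z)-1\big)+O(m\rho^2)\Big\},$$
where $m\rho=(1+o(1))\lambda\Lambda/(wr_0)$.

If $u=0$, each term is in the limit the logarithm of a likelihood ratio of mean one, so $\varphi_{l,\mathbf e}(1)=1+o(1)$. Event 4 with a regular row then has probability at most $\theta^{1+\epsilon-o(1)}=o(\theta)$.

If $u=\tau$, the exponent is $\Lambda(z\bar J_\tau/r_0+O(z^2)+o(1))$, and $\bar J_\tau/r_0\ge1+4\epsilon$. A small fixed $z<0$ shows that event 3 with a regular row has probability $o(1)$.

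There are $O(k\theta)$ nonzero digits in the block, so summing over $j$ proves the lemma. $\square$

To control error propagation, put $\kappa=4wT$ and $\Delta=\lceil\delta k\theta\rceil$ for a constant $\delta>0$. Given a set of rows, call a one of these rows *crowded* if its group contains another one of these rows, in any of the matrices.

**Lemma 4:** For every sufficiently small fixed $\delta$, with probability $1-o(1)$, every set of at most $\kappa\Delta$ rows has fewer than $\epsilon\Lambda\Delta/(2b)$ crowded ones.

*Proof:* It suffices to consider sets of exactly $\kappa\Delta$ rows. There are at most $e^{2\kappa\Delta\Lambda}$ of them for small $\theta$.

For a fixed set, the numbers $n_c$ of ones in the groups are independent binomial variables with mean $\bar n\le2\kappa N\lambda\delta$. Let $V_c=n_c\mathbb 1\{n_c\ge2\}$. For small $\delta$,
$$\mathbf E\,\delta^{-V_c/2}\le1+\sum_{v\ge2}\frac{(\bar n\delta^{-1/2})^v}{v!}\le\exp(4\kappa^2N^2\lambda^2\delta).$$
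Also $m\delta\le2\Delta\Lambda/r_0$. Markov's inequality and the union bound show that the failure probability is at most
$$\exp\Big\{-\Delta\Lambda\Big[\frac{\epsilon}{4b}\ln\frac1\delta-2\kappa-\frac{8\kappa^2N^2\lambda^2}{r_0}\Big]\Big\}.$$
The bracket is positive for small $\delta$. $\square$

**Theorem 2:** Consider the sources and channels of Section II-A, and let $0<r<r^*$. There are a mapper and integers $\nu,L$, all independent of $\theta$, with the following property. For all small $\theta$ and all $k\ge\theta^{-3}$, some code in the ensemble

- has rate at least $r/(\theta\Lambda)$ and meets the power constraints, if any;
- has BER $o(\theta)$ under Algorithm 1, uniformly in $k$;
- has decoding delay at most $T\nu$ blocks, and is encoded and decoded with $O(\Lambda)$ operations per source digit.

The implied constants depend on $r$, the $a_\tau$, and the channel.

*Proof:* The rate is $Lk/((L+\nu)m)$, and the delay was established above. Fix $\delta<a_{\min}/4$ small enough for Lemma 4. By Lemmas 3 and 4, with probability $1-o(1)$ the frame is typical, each of the $TL$ steps has at most $\Delta$ bad digits, and the conclusion of Lemma 4 holds. Assume this event.

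We show by induction that each step makes at most $2\Delta$ wrong decisions. A decision in step $(\tau,t)$ is wrong if it declares a digit not of type $\tau$, or fails to declare a digit of type $\tau$.

Let $\mathcal E$ be the set of rows with a wrong decision in an earlier step $(\sigma,t')$ with $|t'-t|\le\nu$. By induction, $|\mathcal E|\le2\Delta T(2\nu+1)\le(\kappa-1)\Delta$.

Consider a digit $(t,j)$ that is not bad but passes or fails wrongly. Its guess must be $\tau$, its value must be $0$ or $\tau$, and $|\Xi_j-\Xi_j^\circ|\ge\epsilon\Lambda$. So at least $\epsilon\Lambda/(2b)$ ones $(l,c,\mathbf e)$ of row $j$ satisfy $\hat D_c^{(t+l)}\ne D_c^{(t+l)}$.

Each discrepancy comes from an earlier wrong decision on a digit $(t',j')$ whose row in $\mathbf S_{t+l-t'}$ meets group $c$. If $j'=j$, regularity forces $t'=t$. This is impossible: the digit $(t,j)$ has guess $\tau$ and value $0$ or $\tau$, so all decisions on it for other types are right. Hence $j'\ne j$, and the one is crowded in $\mathcal E\cup\{j\}$.

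If there were $\Delta$ such digits, their rows together with $\mathcal E$ would violate Lemma 4. Thus at most $2\Delta$ digits pass or fail wrongly. Fewer than $2a_\tau k\theta$ digits then pass, so all passing digits are declared. This completes the induction.

On this event there are at most $2\Delta TL$ digit errors. Outside it, the number of errors is at most $2a(\mathcal T)Lk\theta$ plus the number of nonzero digits. By the Cauchy–Schwarz inequality, this contributes $o(Lk\theta)$ to the expectation. The average BER is therefore at most $(2T\delta+o(1))\theta$. Neither the code nor the decoder depends on $\delta$, so the average BER is $o(\theta)$.

It remains to select a code. Given a typical frame, the inputs of one encoder at a fixed time are bounded and independent over $c$, with law tending to that of $X_i$. On the Gaussian MAC the empirical power thus converges in mean to $\mathbf EX_i^2<P_i$. The power constraints hold with probability $1-o(1)$ over the ensemble.

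By Markov's inequality, some code meets these constraints and has BER and number of ones each at most three times the ensemble average. Encoding a block, guessing, computing the scores and updating $\hat D$ each take $O(k\Lambda)$ operations. $\square$

*Proof of achievability in Theorem 1:* Fix $r<r^*$, $\delta>0$ and a small $\theta$. Theorem 2 gives a code with BER at most $\delta\theta/2$. Use it on many independent frames, with $n$ digits in total. With probability tending to one, at most $\delta\theta n$ digits are wrong.

Each encoder then sends the syndrome of its sequence for a binary linear code that corrects $\delta\theta n$ errors. By the Varshamov bound this takes $nh(2\delta\theta)+o(n)$ nats. The encoders send in turn, using the pilot letters, which provide links of positive capacity. The extra number of channel uses is $O(\delta n\theta\Lambda)$, with a constant depending only on the channel, and the FER tends to zero. Let $\theta\to0$, then $\delta\to0$ and $r\to r^*$. $\square$

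*Remark:* For $K=1$ the guess can always be set to 1, so pilots are unnecessary. On a finite binary-input channel, take $N=1$, let $f_1$ be the identity or the complement, and tune $\lambda$ to approximate the optimal input bias. A coset of a convolutional LDGM code then approaches the system capacity as $\theta\to0$ without a shaping device, even if the channel is asymmetric.

## IV. Evaluation of the System Capacity

### A. Finite Channels

For fixed $N$ and $\lambda$ there are finitely many tuples $(f_1,\dots,f_K)$ that do not depend on $Q$. The variable $Q$ mixes them, and each $F(A)$ is linear in the mixture. So the supremum in (1) with $N,\lambda$ fixed is the value $r(N,\lambda)$ of a finite linear program.

**Theorem 3:** For a finite MAC and any $\epsilon>0$, one can compute $N$ and $\lambda$ from $\epsilon$, the $a_\tau$, and the alphabet sizes such that
$$r^*-\epsilon\le r(N,\lambda)\le r^*.$$
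In particular, $r^*$ is computable whenever the $a_\tau$ and $W$ are.

*Proof:* We replace an arbitrary mapper, with parameters $N,\lambda$, by one with prescribed parameters $N',\lambda'$. Fix $\eta>0$. In this proof $o(1)$ denotes an explicit bound that tends to zero with $\eta$ and depends only on the $a_\tau$ and the alphabet sizes.

*Step 1: Choosing a scale.* Realize $Z_\tau$ as the endpoint of a walk $Z_\tau(v)\sim\mu_{\lambda a_\tau v}$, $0\le v\le1$. Define $B_i(v)$ correspondingly. Let $g_i^v(q,\mathbf b)$ be the law of $f_i(q,\mathbf b+\tilde B)$, where $\tilde B\sim\mu_{\lambda\alpha_i(1-v)}$. The probability vector $G_i(v)=g_i^v(Q,B_i(v))$ is a martingale in $v$, with Euclidean norm at most one.

Put $\gamma=a_{\min}/(4a(\mathcal T))$. Among $\delta=\gamma^j$ with $1\le j\le\lceil K/\eta^2\rceil$, there is one for which
$$\sum_i\Big(\mathbf E\|G_i(1-\gamma\delta)\|^2-\mathbf E\|G_i(1-\delta)\|^2\Big)\le\eta^2. \tag{2}$$

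For $u\in[1-\delta,1]^{\mathcal T}$, put $Z^u=(Z_\tau(u_\tau))_\tau$ and $v_i=\alpha_i^{-1}\sum_{\tau:\tau_i=1}a_\tau u_\tau$. Call $u$ *admissible* if every $v_i\le1-\gamma\delta$. Given $Q$ and the walks, draw inputs independently as
$$X_i^u\sim g_i^{v_i}\Big(Q,\sum_{\tau:\tau_i=1}Z_\tau(u_\tau)\Big),$$
and let $Y^u$ be the output. Use the superscript $\circ$ when all $u_\tau=1-\delta$.

Jointly with $G_i(1-\delta)$, the displayed law is distributed as $G_i(v_i)$. For admissible $u$, (2) and the martingale property show that it is within $\eta$ of $G_i(1-\delta)$ in $L^2$. So, conditionally on $(Q,Z^\circ,Z^u)$, we can couple $(X^u,Y^u)$ and $(X^\circ,Y^\circ)$ to agree with overall probability $1-O(\eta)$. By Fano's inequality, corresponding conditional entropies differ by $o(1)$, however large the common conditioning variable is.

*Step 2: An upper bound for the original mapper.* Fix $A$. Let $\mathcal I$ be the set of encoders $i$ with $\tau_i=0$ for all $\tau\in A$, and put
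$$\Psi(A)=H(Y^\circ\mid Q,Z^\circ_{A^c},X^\circ_{\mathcal I})-H(Y^\circ|X^\circ).$$
Take $u_\tau=1-\delta$ for types of weight one and $u_\tau=1$ otherwise. This $u$ is admissible. Each omitted increment affects only one encoder, so $(Q,Z^\circ,X^u)$ has the law of $(Q,Z^\circ,X)$.

Now $X_{\mathcal I}$ is a function of $(Q,Z_{A^c})$, and $Z^\circ_{A^c}$ gives no further information about $Y$ once $(Q,Z_{A^c})$ is known. Hence
$$F(A)\le H(Y\mid Q,Z^\circ_{A^c},X_{\mathcal I})-H(Y|X)\le\Psi(A)+o(1). \tag{3}$$

*Step 3: The new mapper.* Let $\delta_0=\gamma^{\lceil K/\eta^2\rceil}$. Choose integers $M\ge(\eta\delta_0^2)^{-1}$ and $N'\ge M^2/\eta$, and put $\lambda'=M/N'$. These do not depend on the original mapper. Let $s_0=\lambda(1-\delta/2)/M$. The new variable $Q'$ consists of

- the variable $Q$;
- i.i.d. vectors $\xi_1,\dots,\xi_{N'}\sim\mu_{s_0}$ in $\mathbb F_2^N$;
- a table of letters $f_i'(\mathbf b)$, $\mathbf b\in\mathbb F_2^{N'}$, drawn independently given $(Q,\xi)$ from $g_i^v(Q,\sum_{c:b_c=1}\xi_c)$, where $v=\min\{1,|\mathbf b|s_0/(\lambda\alpha_i)\}$.

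Encoder $i$ sends $X_i'=f_i'(B_i')$.

Let $n_\tau$ be the weight of $Z'_\tau$, and put $u_\tau=(1-\delta/2)n_\tau/(Ma_\tau)$. By Chebyshev's inequality and a union bound, with probability $1-O(\eta)$ the supports of the $Z'_\tau$ are disjoint and all $u_\tau\in[1-\delta,1-\delta/4]$. Call this event $\mathcal G$. On it, $u$ is admissible.

Put $\hat Z_\tau=\sum_{c\in\operatorname{supp}Z'_\tau}\xi_c$. Given any $Z'$ in $\mathcal G$, the triple $(Q,\hat Z,X')$ has the law of $(Q,Z^u,X^u)$. In particular,
$$H(Y'|X')=H(Y^\circ|X^\circ)+o(1).$$

*Step 4: A lower bound for the new mapper.* Condition on $\mathcal G$, on $Z'_{A^c}$, and on all the weights $n_\tau$. The supports for $\tau\in A$ are then uniformly random disjoint nonempty sets of size $O(M)$ among the remaining coordinates. The variable $V=(Q,\hat Z_{A^c},X'_{\mathcal I})$ is a function of $Q'$.

Keeping $Q'$ fixed, draw these supports and the channel noise twice, obtaining $Y'$ and $Y''$. With probability $1-O(M^2/N')$ the two draws use disjoint coordinates. They then use different vectors $\xi_c$ for the types in $A$, and different table entries for every encoder outside $\mathcal I$. Given such draws and $V$, the two outputs are independent with law $P_{Y'|V}$. Consequently,
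$$\mathbf E\|P_{Y'|Q'}-P_{Y'|V}\|^2=\Pr\{Y'=Y''\}-\mathbf E\|P_{Y'|V}\|^2=O(\eta).$$
Uniform continuity of entropy and Step 1 now give
$$\begin{aligned}
H(Y'|Q')+o(1)&\ge H(Y^u\mid Q,Z^u_{A^c},X^u_{\mathcal I})\\
&\ge H(Y^u\mid Q,Z^u_{A^c},Z^\circ_{A^c},X^u_{\mathcal I})\\
&\ge H(Y^\circ\mid Q,Z^\circ_{A^c},X^\circ_{\mathcal I})-o(1).
\end{aligned}$$
The last line uses that $Z^u-Z^\circ$ is independent of $(Q,Z^\circ,X^\circ,Y^\circ)$.

Average over the conditioning, noting that the extra conditioning only decreases entropy. We obtain $F'(A)\ge\Psi(A)-o(1)$, and hence $F'(A)\ge F(A)-o(1)$ by (3). Take $\eta$ small enough. $\square$

The linear program is far too large to solve in practice. The following example can be evaluated directly.

**Example 1 (Binary adder channel):** Let $K=2$, let all three $a_\tau$ equal 1, and let $Y=X_1+X_2\in\{0,1,2\}$. Label the shared type $0$ and the private types $1,2$. We claim that
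$$r^*=\tfrac13\ln3,$$
the value attainable by fully cooperating encoders. The upper bound follows from $F(\mathcal T)\le\ln3$.

For the lower bound, take $\lambda=N^{-2/3}$ and let $X_i$ indicate that the weight of $B_i$ exceeds its mean. As $N\to\infty$, the three supports are disjoint with probability tending to one, and their standardized sizes tend to independent normal variables $G_0,G_1,G_2$. The conditional output laws converge to those for $X_i=\mathbb 1\{G_0+G_i>0\}$.

In the limit $Y$ is uniform, by exchangeability of $-G_0,G_1,G_2$. Given $G_0$, the inputs are i.i.d. Bernoulli with a uniformly distributed parameter. Given $G_1,G_2$, the output probabilities are the three spacings of two uniform points. Direct integration gives
$$F(\{i\})=\tfrac12,\qquad F(\{1,2\})=1-\tfrac13\ln2,\qquad F(\{0,i\})\ge F(\{0\})=\tfrac56,\qquad F(\mathcal T)=\ln3$$
for $i=1,2$. Each value is at least $\frac13|A|\ln3$, which proves the claim.

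### B. The Gaussian MAC

Put $\Gamma_A(i,j)=\sum_{\tau\in A}a_\tau\tau_i\tau_j$ and $\Gamma=\Gamma_{\mathcal T}$. Call a sequence $(M_d)_{d\ge1}$ of real positive semidefinite $K\times K$ matrices *feasible* if $\sum_dM_d(i,i)\alpha_i^d\le P_i$ for all $i$. Define
$$V(A)=\sum_{d\ge1}\sum_{i,j}M_d(i,j)\big[\Gamma(i,j)^d-\Gamma_{A^c}(i,j)^d\big].$$
The series converges absolutely by the Cauchy–Schwarz inequality.

**Theorem 4:** For the Gaussian MAC and the sources of Section II-A,
$$r^*=\sup_{(M_d)\ \mathrm{feasible}}\ \min_{\emptyset\ne A\subseteq\mathcal T}\frac{\mathsf C(V(A))}{a(A)}.$$

*Proof:* Write $Z_\tau=\Pi_\tau\bmod2$, where $\Pi_\tau$ has $N$ independent Poisson$(\lambda a_\tau)$ coordinates. Encoder $i$ applies a function to $\Pi^{(i)}=\sum_{\tau:\tau_i=1}\Pi_\tau$.

The Charlier polynomials are defined by $\sum_dC_d(n;s)z^d/d!=(1+z)^ne^{-sz}$. They form a complete orthogonal system for the Poisson$(s)$ law. For a multi-index $\mathbf d$, put $C_{\mathbf d}^{(i)}=\prod_cC_{d_c}(\Pi_c^{(i)};\lambda\alpha_i)$. The generating function gives, for every $A\subseteq\mathcal T$,
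$$\mathbf E\Big[\mathbf E\big(C^{(i)}_{\mathbf d}\mid\Pi_A\big)\,\mathbf E\big(C^{(j)}_{\mathbf d'}\mid\Pi_A\big)\Big]=\mathbb 1\{\mathbf d=\mathbf d'\}\,\mathbf d!\,\big(\lambda\Gamma_A(i,j)\big)^{|\mathbf d|}. \tag{4}$$

For the upper bound, expand $X_i=\sum_{\mathbf d}c_{i,\mathbf d}(Q)C^{(i)}_{\mathbf d}$ and set
$$M_d(i,j)=\lambda^d\sum_{|\mathbf d|=d}\mathbf d!\;\mathbf E\big[c_{i,\mathbf d}(Q)c_{j,\mathbf d}(Q)\big].$$
By (4), this sequence is feasible and
$$\mathbf E\operatorname{Var}\Big(\sum_iX_i\,\Big|\,Z_{A^c},Q\Big)=V(A).$$
The Gaussian maximum entropy bound and Jensen's inequality give $F(A)\le\mathsf C(V(A))$.

For the lower bound, we may assume that finitely many $M_d$ are nonzero and that the power constraints are strict. Take $N=K$ and $\lambda=1$. Factor $M_d(i,j)=d!\sum_{c=1}^Kc_{i,c,d}c_{j,c,d}$, and put
$$X_i=\sum_{c,d}c_{i,c,d}C_d(\Pi^{(i)}_c;\alpha_i).$$
By (4), these inputs have the required powers and conditional variances.

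Clip them to bounded functions. Then split each Poisson coordinate into many independent parts of equal mean, and replace each count by its number of odd parts. Both changes can be made arbitrarily small in $L^2$. After centering, we have a mapper with constant $Q$ that meets the power constraints. Its mean conditional variances $V'(A)$ are arbitrarily close to $V(A)$.

Finally, take $n$ independent copies of this mapper, and let each encoder send the sum of its $n$ values divided by $\sqrt n$. The powers are unchanged. Given $Z_{A^c}$, the sum of the inputs is a normalized sum of independent bounded variables, whose variance tends almost surely to $V'(A)$. After centering it converges in law to a normal variable. Lower semicontinuity of mutual information and Fatou's lemma give $\liminf_nF(A)\ge\mathsf C(V'(A))$. $\square$

**Corollary 1:** Let $K=2$. Write $a_0$ for the weight of the shared type and $a_1,a_2$ for those of the private types. Then $r^*$ is the maximum, over
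$$0\le\beta_i\le\frac{a_0}{a_0+a_i},\qquad i=1,2,$$
of the smallest of the four numbers
$$\frac{\mathsf C(P_1(1-\beta_1))}{a_1},\qquad\frac{\mathsf C(P_2(1-\beta_2))}{a_2},$$
$$\frac{\mathsf C\big(P_1(1-\beta_1)+P_2(1-\beta_2)\big)}{a_1+a_2},\qquad\frac{\mathsf C\big(P_1+P_2+2\sqrt{\beta_1\beta_2P_1P_2}\big)}{a_0+a_1+a_2}.$$

*Proof:* For a feasible sequence, define $\beta_iP_i=\sum_dM_d(i,i)a_0^d$. This is at most $(a_0/\alpha_i)P_i$. The sets $\{1\},\{2\},\{1,2\},\mathcal T$ give the four upper bounds, the last by the Cauchy–Schwarz inequality.

Conversely, put $g_i=\sqrt{\beta_iP_i/a_0}$ and $M_1=gg^{\mathsf T}$. Place the remaining powers $P_i'=P_i-\alpha_ig_i^2\ge0$ in one diagonal matrix $M_d$, and let $d\to\infty$. Write $E_0=(g_1+g_2)^2$ and $E_i=g_i^2$. In the limit, $V(A)$ equals $\sum_{\tau\in A}a_\tau E_\tau$ plus the $P_i'$ of all encoders that see a type in $A$. This attains the four stated expressions. Let $r$ be their minimum.

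It remains to check the sets $\{0\},\{0,1\},\{0,2\}$. Assume $E_1\le E_2$, and consider the points
$$\Big(a(A),\ P_1'+P_2'+\sum_{\tau\in A}a_\tau E_\tau\Big).$$
For $A=\emptyset,\{1\},\{1,2\},\mathcal T$ they lie in the convex set $\{(a,v):v\ge e^{2ra}-1\}$. The polygonal line through these four points has slopes $E_1\le E_2\le E_0$, so all the other points lie on or above it. They therefore belong to the same convex set, which is the required condition. $\square$

*Remark:* If $\beta_i$ ranged over $[0,1]$, these would be the conditions for a MAC with a common message [7]. In the sparse limit, the entire cost of not knowing which ones are shared is the cap $\beta_i\le a_0/(a_0+a_i)$.

### C. Performance Comparison

Let $C_{\rm sum}$ be the sum capacity with independent inputs. Separation has rate at most $C_{\rm sum}/H(U)$, so its normalized limit is at most $C_{\rm sum}/a(\mathcal T)$.

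Now apply the CES scheme to super-letters of $n$ source digits and $n'$ channel uses. Its inputs are generated independently from each encoder's own $n$ bits and a time-sharing variable $Q$. Our sources have no common part, and its sum condition requires
$$nH(U)\le I(X^{n'};Y^{n'}|Q). \tag{5}$$

**Proposition 1:** If such inputs satisfy (5) and $n'=o(\Lambda)$, then
$$\theta\Lambda\,n/n'\le C_{\rm sum}/a(\mathcal T)+o(1).$$

*Proof:* The right side of (5) is $O(n')$, so $n\theta\to0$. The event that some digit is nonzero thus has probability $\pi\to0$. Conditioning on its indicator lowers the mutual information by at most $h(\pi)$.

When all digits are zero, the inputs are independent given $Q$. This case contributes at most $n'C_{\rm sum}$, using concavity of $\mathsf C$ on the Gaussian MAC. The other case contributes at most $n'\pi\ln|\mathcal Y|$ on a finite MAC, and at most $n'\pi\,\mathsf C(K\sum_iP_i/\pi)$ on the Gaussian MAC. Both are $o(n')$. $\square$

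In Example 1, these schemes are limited to $\frac12\ln2\approx0.347$, whereas $r^*\approx0.366$. The Gaussian gain can be much larger.

**Example 2 (Symmetric sources):** Suppose $K\ge2$, $a_\tau$ depends only on the weight $|\tau|$, and all $P_i=P$. Let $\varrho=\Gamma(1,2)/\alpha_1$. Every feasible sequence has $V(\mathcal T)\le KP(1+(K-1)\varrho)$.

The choice $M_1=(P/\alpha_1)\mathbf 1\mathbf 1^{\mathsf T}$ attains this bound and gives $V(A)=(P/\alpha_1)\sum_Aa_\tau|\tau|^2$. Since $a(A)<a(\mathcal T)$ for proper subsets, the constraint for $\mathcal T$ is the binding one at high power. For all sufficiently large $P$,
$$r^*=\frac{\mathsf C\big(KP(1+(K-1)\varrho)\big)}{a(\mathcal T)},\qquad\text{whereas}\qquad C_{\rm sum}=\mathsf C(KP).$$
For $K=2$ and all $a_\tau=1$, Corollary 1 gives $r^*=\mathsf C(3P)/3$ whenever $P\ge3+2\sqrt3$. This is a gain of $1.76$ dB.

## V. Conclusions

We have determined the leading term of the system capacity for sparse correlated Bernoulli sources on finite and Gaussian MACs, when all nonzero patterns have probabilities of the same order. A single convolutional LDGM code with symbol mappers and one-pass sliding-window decoding approaches this limit, including in cases where separation and short-block CES coding do not.

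The results concern $\theta\to0$. They do not determine $R^*(\theta)$ at a fixed $\theta$, and we have not optimized the memory, the label length, or the speed of convergence. Our codes use Bernoulli submatrices and known random padding, so the theorems do not cover the weight-one-column ensemble and iterative decoder simulated in [9].
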